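# Sharp Sparsity Guarantees for Baseline-Referenced Anomaly Diagnosis

Claude

*Autonomous unpublished manuscript*

## Abstract

BREAD (Qiu, Goedhart, Kurtz and Zwetsloot, 2026) explains an alarm by a weighted ridge regression on samples drawn around the anomaly and around a normal reference. Its authors prove that the coefficients concentrate on the shifted features as the shift size $\delta$ grows. Their theorem needs a fixed sample size, samples within $O(\delta^{-2})$ of both centres, and bounded score fluctuations. We replace this sufficient condition by a necessary and sufficient one for isotropic Gaussian sampling. The criterion allows any growth of the sample size $n$ and the dimension $d$, and covers Lipschitz scores including Hotelling's $T^2$. With the dimension and the other parameters fixed, BREAD is sparse for all such scores exactly when
$$(\delta/\log\delta)^d\ll n\ll\delta^{d+2}.$$
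Adding the two centres to the sample removes the lower limit and leaves the upper limit unchanged. We also prove a finite-sample bound for arbitrary designs, which improves the known rate $O(\delta^{-1})$ to the optimal $O(\delta^{-2})$ under the original assumptions. Finally, BREAD recovers the shifted features of a noisy high-dimensional observation at the information-theoretic threshold.

## 1 Introduction

A control chart tells an engineer that a process has left its normal state. To act on the alarm, the engineer must also know which variables have moved. When the chart is built on a black-box model, this information has to be extracted from evaluations of the anomaly score.

LIME (Ribeiro et al., 2016) fits a linear surrogate near the flagged observation. It measures local sensitivity, which can be large for a variable that has not moved at all. Qiu et al. (2026) introduced BREAD to correct this. BREAD also samples around an in-control reference and uses a kernel with two centres. Their main result, Theorem 3.3, states that the ratio of the coefficient norm on the unshifted features to that on the shifted features tends to zero as the shift grows.

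Three common situations fall outside that result. First, the Gaussian perturbations suggested for the algorithm do not supply the required points near the centres. Second, the $T^2$ statistic varies by order $\delta$ near the anomaly, so its fluctuations are unbounded. Third, a noisy observation differs from the reference in every coordinate, and the theorem then has no unshifted features to speak about.

The first gap is a real failure. Fix $n\ge4$ and $d$, draw Gaussian perturbations, and take a linear score. We show that the conclusion of the theorem then fails with limiting probability $(n-2)/(2n-2)$, which is nearly one half. More samples repair this, but too many destroy sparsity again.

Our contributions are the following.

- We characterise asymptotic sparsity under Gaussian sampling by two explicit indices, for all sample sizes and dimensions (Theorem 3.5).
- We bound the distance between the explanation and the shift direction for every finite design (Theorem 3.1). This recovers the theorem of Qiu et al. with its optimal rate (Corollary 3.2).
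- We prove exact top-$K$ diagnosis under observation noise at the optimal signal strength (Corollary 4.3).

Section 2 discusses earlier work, and Section 3 states the results. Section 4 works out specific monitoring regimes, and Section 5 lists limitations. All proofs are in the Supplementary Material.

## 2 Related Work

The closest work is Qiu et al. (2026), to whom the method, the shift model and the sparsity ratio are due. Their proof uses a Schur complement and gives the rate $O(\delta^{-1})$. We know of no later guarantee for BREAD.

For LIME, Garreau and von Luxburg (2020) computed large-sample coefficients. Visani et al. (2020) and Tan et al. (2023) observed that small kernel weights let the ridge penalty dominate the fit, and the latter proved sufficient sample sizes for convergence. Karakaya and Ercetin (2026) gave query lower bounds for masking-based explanations. These works concern sampling around one instance. Domination by the penalty is a defect there, whereas we show that BREAD needs it in the unshifted directions.

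Our lower limit on $n$ arises because a few samples can carry almost all the weight. This effect is known from the random energy model (Derrida, 1981) and from particle filters (Bengtsson et al., 2008), and we borrow the idea of studying it through gaps between extreme values. The relevant question for BREAD is whether the weight ratio between its two groups can reach a power of $\delta$. The recovery threshold in Corollary 4.3 is the known one for the Gaussian sequence model (Butucea et al., 2018). Our contribution there is that BREAD attains it.

## 3 Proposed Analysis

### 3.1 Problem Description

Let $f:\mathbb R^d\to\mathbb R$ be an anomaly score, with $d\ge2$. Write $t_0$ for the normal reference and
$$t_1=t_0+\delta u,\qquad \|u\|=1,$$
for the flagged observation. Norms are Euclidean for vectors and spectral for matrices. The shifted features are $\mathcal K=\{\ell:u_\ell\ne0\}$, and $\mathcal R$ is their complement.

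We assess an explanation $\hat\beta$ by its *sparsity ratio* and its *alignment error*,
$$\epsilon=\frac{\|\hat\beta_{\mathcal R}\|}{\|\hat\beta_{\mathcal K}\|},\qquad \Theta=\Big\|\frac{\hat\beta}{\|\hat\beta\|}-u\Big\|.$$
If a denominator vanishes, we set $\epsilon=\infty$ or $\Theta=2$, respectively. Alignment is the stronger property, since $\epsilon\le\Theta/(1-\Theta)$ when $\Theta<1$. If $\Theta<\frac12\min_{\ell\in\mathcal K}|u_\ell|$, the $|\mathcal K|$ coefficients of largest magnitude identify $\mathcal K$ and have the correct signs.

### 3.2 Framework

BREAD uses two groups of samples, $z_i=t_s+\xi_i$ for $i\in I_s$ and $s\in\{0,1\}$. Their outputs are $y_i=f(z_i)$, and their weights are
$$\pi_i=\exp\big(-\|z_i-t_0\|\,\|z_i-t_1\|/\sigma^2\big).$$
It minimises $\sum_i\pi_i(y_i-\beta_0-\beta^\top z_i)^2+\lambda\|\beta\|^2$, where $\lambda>0$. If $\mu$ and $\nu$ are the weighted means of the $z_i$ and the $y_i$, the solution is
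$$\hat\beta=(A+\lambda I)^{-1}b,\qquad A=\sum_i\pi_i(z_i-\mu)(z_i-\mu)^\top,\qquad b=\sum_i\pi_i(z_i-\mu)(y_i-\nu).$$

Let $\omega_s=\sum_{i\in I_s}\pi_i$, and let $\mu_s,\nu_s$ be the weighted means within group $s$. The between-group quantities are
$$h=\frac{\omega_0\omega_1}{\omega_0+\omega_1},\qquad m=\mu_1-\mu_0,\qquad D=\nu_1-\nu_0.$$
The within-group quantities are
$$W=\sum_s\sum_{i\in I_s}\pi_i(z_i-\mu_s)(z_i-\mu_s)^\top,\qquad w=\sum_s\sum_{i\in I_s}\pi_i(z_i-\mu_s)(y_i-\nu_s).$$

### 3.3 Analytical Properties

The first result makes no assumption on the sampling scheme or the regularity of the score. Every term in it can be computed from the sample.

**Theorem 3.1 (Finite-sample alignment).** *If $m\neq0$ and $D>0$, then*
$$\Theta\le\frac{2\|m-\delta u\|}{\delta}+\frac{2\|W\|}{\lambda}+\frac{2\|w\|\|m\|}{D}\Big(\frac1\lambda+\frac1{h\|m\|^2}\Big).\tag{1}$$

Qiu et al. take $n$ fixed and assume the following. Each group has the same positive number of *core* points within $O(\delta^{-2})$ of its centre. The distances of the other points from their centre lie between two positive constants. All outputs are within a constant $B_y$ of their unweighted group mean $\bar y_s$, and core outputs are within $O(\delta^{-1})$ of it. Finally, $\bar\Delta=\bar y_1-\bar y_0$ is at least a positive constant.

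**Corollary 3.2 (Optimal rate under the original assumptions).** *Under these assumptions, $\Theta$ and $\epsilon$ are*
$$O\big(\delta^{-2}\bar\Delta^{-1}+\delta^{-3}\big),$$
*uniformly in $d$. Neither term can be improved. The bound remains true if $B_y$ and the number of non-core points grow as $e^{o(\delta)}$.*

We now drop the core points and the bound on the fluctuations. Consider any sequence of problems with $\delta\to\infty$. The positive constants $\rho,\sigma,\lambda_0$ are fixed. The quantities $n,d,u,f,L,\lambda$ may all vary along the sequence.

**Assumption 3.3 (Gaussian sampling).** The number $n\ge4$ is even, and $\lambda_0\le\lambda\le e^\delta$. In the *plain design*, each group has $n/2$ samples, and all perturbations are independent copies of $\xi\sim\mathcal N_d(0,\rho^2I/d)$. The *anchored design* also includes $t_0$ in group $0$ and $t_1$ in group $1$.

Thus $\rho$ is the root mean square length of a perturbation. Including the centres was suggested by Qiu et al.

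**Assumption 3.4 (Output structure).** The contrast $\Delta=f(t_1)-f(t_0)$ is positive. On each closed ball of radius $\delta/2$ about $t_0$ or $t_1$, the score is $(L\Delta/\delta)$-Lipschitz, where $2\le L=o(\delta)$.

The number $L$ compares the local slope of $f$ with its average slope from $t_0$ to $t_1$. Any score whose Lipschitz constant on these balls is $o(\Delta)$ qualifies for some $L$. For Hotelling's score $(z-t_0)^\top\Sigma_0^{-1}(z-t_0)$, one can take $L=3\|\Sigma_0\|\|\Sigma_0^{-1}\|$. For $\ell\in\mathcal R$, the assumption also holds for the linear score
$$f_*(z)=g^\top z,\qquad g=u+(L-1)e_\ell.\tag{2}$$

Define the *imbalance index* $\alpha$ and the *saturation index* $\eta$ by
$$\alpha=\frac{\delta}{\log\delta}\cdot\frac{n^{-1/d}}{\sqrt{d\min(d,\log n)}},\qquad \eta=\frac{Ln}{\lambda d}\,\mathbb E\big[\|\xi\|^2e^{-\delta\|\xi\|/\sigma^2}\big].$$

**Theorem 3.5 (Characterisation of asymptotic sparsity).** *Let Assumption 3.3 hold, let $2\le L=o(\delta)$, and let $|\mathcal R|/d$ be bounded away from zero. The following are equivalent.*

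*(a) $\eta\to0$ and, if the design is plain, $\alpha\to0$.*

*(b) $\Theta\to0$ in probability for every sequence of scores satisfying Assumption 3.4.*

*(c) $\epsilon\to0$ in probability for every such sequence.*

*(d) $\epsilon\to0$ in probability for the linear score (2).*

*Moreover, with no condition on $\mathcal R$, statement (a) and Assumption 3.4 imply*
$$\Theta=O_P(L/\delta+\eta).\tag{3}$$
*This rate is attained whenever its second term dominates: if $\eta\ge L/\delta$, then for the score (2) there is $c>0$ such that $\mathbb P(\epsilon\ge c\min(1,\eta))\ge1/4$ for all large $\delta$.*

The two indices describe different failures. If $\alpha\not\to0$, two samples from the same group can dominate the fit, and the explanation follows their random difference. If $\eta\not\to0$, the samples near each centre carry enough weight for the surrogate to learn local slopes, as LIME does.

The equivalence of (b) and (c) also shows what sparsity means for this method. Whenever BREAD is sparse for all admissible scores, it asymptotically reports the direction of $t_1-t_0$, whichever score raised the alarm.

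## 4 Case Studies

### 4.1 Choosing the Sample Size

We write $x\ll y$ for $x/y\to0$.

**Corollary 4.1.** *In Theorem 3.5, let $L$ and $\lambda$ be fixed. Then (a)–(d) hold if and only if the condition in the table holds.*

| Regime | Plain design | Anchored design |
|---|---|---|
| $d$ fixed | $(\delta/\log\delta)^d\ll n\ll\delta^{d+2}$ | $n\ll\delta^{d+2}$ |
| $n$ fixed | $d\gg(\delta/\log\delta)^2$ | always |
| $\delta=O(\sqrt d)$ | $n\ll d\,e^{\delta\rho/\sigma^2}$ | $n\ll d\,e^{\delta\rho/\sigma^2}$ |

High dimension helps the plain design, because all perturbations then have nearly the same length. There is also a simple way to meet condition (a) in every dimension: include the centres and set $\lambda=n$. This gives $\eta=O(L/\delta^2)$ for every $n\le e^\delta$.

When the sample size and the dimension are both fixed, the failure probability can be found exactly.

**Proposition 4.2.** *Fix $n,d,u,L,\lambda$ with $\mathcal R\ne\emptyset$, and use the plain design and the score (2). As $\delta\to\infty$, the ratio $\epsilon$ converges in distribution. The limit is positive with probability $(n-2)/(2n-2)$.*

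### 4.2 Signal Diagnosis under Noise

Let $d\to\infty$ and
$$t_1=t_0+\theta+\zeta,\qquad\zeta\sim\mathcal N_d(0,\Sigma_0).$$
Here $\Sigma_0$ has unit diagonal and bounded norm, and $\zeta$ is independent of the perturbations. The shift $\theta$ has $K$ nonzero entries, with $1\le K<d$, each of magnitude at least $a>0$. Put
$$a^*=\sqrt{2\log K}+\sqrt{2\log(d-K)}.$$

**Corollary 4.3 (Exact diagnosis).** *Use Gaussian sampling with fixed $\lambda$ and $\log n=o(\sqrt d)$. Suppose that Assumption 3.4 holds for a fixed $L$ with probability tending to one. In the plain design, suppose also that $\|\theta\|=o(\sqrt d\log d)$. If $a-a^*\to\infty$, the top $K$ features of BREAD equal the support of $\theta$ with probability tending to one.*

*Conversely, let $\Sigma_0=I$, and let $\theta$ equal $a$ on a uniformly random set of size $K$. If $a-a^*\to-\infty$, every procedure based on $(t_0,t_1)$ finds that set with probability tending to zero.*

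The first part applies, in particular, to the $T^2$ chart with a well-conditioned covariance matrix.

## 5 Conclusion and Limitation

Under Gaussian sampling, BREAD is sparse exactly when its two groups are sufficiently balanced and the penalty suppresses the local slopes. The indices $\alpha$ and $\eta$ express these requirements for every sample size and dimension.

The results have three limitations. First, Theorem 3.5 assumes isotropic perturbations with $\rho$ and $\sigma$ fixed. For other designs we have only the upper bound (1). Second, necessity refers to the class of scores, so a particular score may be explained sparsely when (a) fails. Third, Theorem 3.5 is asymptotic, and we have not tested numerically how large $\delta$ must be.

## References

- Bengtsson, T., Bickel, P. and Li, B. (2008). Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems. arXiv:0805.3034.
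- Bobkov, S. G. (2003). Spectral gap and concentration for some spherically symmetric probability measures. *Lecture Notes in Mathematics* 1807, 37–43.
- Bonnefont, M., Joulin, A. and Ma, Y. (2016). Spectral gap for spherically symmetric log-concave probability measures, and beyond. *Journal of Functional Analysis* 270. arXiv:1406.4621.
- Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Annals of Statistics* 46. arXiv:1512.01832.
- Chen, J. and Rubin, H. (1986). Bounds for the difference between median and mean of gamma and Poisson distributions. *Statistics & Probability Letters* 4.
- Derrida, B. (1981). Random-energy model: An exactly solvable model of disordered systems. *Physical Review B* 24.
- Garreau, D. and von Luxburg, U. (2020). Explaining the explainer: A first theoretical analysis of LIME. arXiv:2001.03447.
- Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review* 53.
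- Karakaya, E. and Ercetin, O. (2026). The query channel: Information-theoretic limits of masking-based explanations. arXiv:2604.16689.
- Qiu, J., Goedhart, R., Kurtz, J. and Zwetsloot, I. M. (2026). BREAD: Baseline-referenced explanations for anomaly diagnosis. arXiv:2608.10587.
- Ribeiro, M. T., Singh, S. and Guestrin, C. (2016). "Why should I trust you?" Explaining the predictions of any classifier. *KDD*.
- Tan, Z., Tian, Y. and Li, J. (2023). GLIME: General, stable and local LIME explanation. arXiv:2311.15722.
- Visani, G., Bagli, E. and Chesani, F. (2020). OptiLIME: Optimized LIME explanations for diagnostic computer algorithms. arXiv:2006.05714.

# Supplementary Material

## A Analytical Results for Arbitrary Designs

**Proof of Theorem 3.1.** Splitting the weighted covariances into their within-group and between-group parts gives
$$A=W+hmm^\top,\qquad b=w+hDm.$$
Set $\beta^\circ=hDm/(\lambda+h\|m\|^2)$, a positive multiple of $m$. Then
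$$(A+\lambda I)(\hat\beta-\beta^\circ)=w-W\beta^\circ.$$
Since $A\succeq0$,
$$\frac{\|\hat\beta-\beta^\circ\|}{\|\beta^\circ\|}\le\frac{\|W\|}\lambda+\frac{\|w\|}{\lambda\|\beta^\circ\|}=\frac{\|W\|}\lambda+\frac{\|w\|\|m\|}D\Big(\frac1\lambda+\frac1{h\|m\|^2}\Big).$$
If $\hat\beta=0$, this already gives (1). Otherwise apply
$$\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|y\|}$$
to the pairs $(\hat\beta,\beta^\circ)$ and $(m,\delta u)$, and add the results. ∎

**Proof of Corollary 3.2.** The core weights tend to one. The total non-core weight is $O(e^{-c\delta})$ for some $c>0$, even after multiplication by $1+B_y$. Hence $h\ge1/4$ for large $\delta$, and
$$\|\mu_s-t_s\|=O(\delta^{-2}),\quad|\nu_s-\bar y_s|=O(\delta^{-1}),\quad\|W\|=O(\delta^{-4}),\quad\|w\|=O(\delta^{-3}).$$
In particular, $\|m-\delta u\|=O(\delta^{-2})$ and $D=\bar\Delta+O(\delta^{-1})$. Substitution in (1) gives the rate.

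For sharpness, take $d=2$, $t_0=0$ and $u=e_1$. Use the four core points $(0,\pm\delta^{-2})$ and $(\delta,\pm\delta^{-2})$, with outputs $\pm\delta^{-1}$ and $\bar\Delta\pm\delta^{-1}$. They have a common weight $\pi\to1$, and
$$A=\pi\operatorname{diag}(\delta^2,4\delta^{-4}),\qquad b=\pi(\delta\bar\Delta,\,4\delta^{-3})^\top.$$
Thus $\epsilon\sim4/(\lambda\bar\Delta\delta^2)$. For the other term, use only the points $(0,0)$ and $(\delta,\delta^{-2})$. Then $\hat\beta$ is parallel to their difference, so $\epsilon=\delta^{-3}$. ∎

## B Faithfulness Proof

### B.1 Notation and Setup

All statements are for large $\delta$. The positive constants $c,C$ may change between occurrences but do not vary along the sequence. We write $x\asymp y$ for $cy\le x\le Cy$. A bound in probability holds if every subsequence has a further subsequence on which it holds. We may therefore assume that either $n$ is bounded or $n\to\infty$.

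Multiplying $f$ by a positive number changes neither $\epsilon$ nor $\Theta$, so we take $\Delta=\delta$. Put
$$k=\delta/\sigma^2,\qquad r=\|\xi\|,\qquad r_i=\|\xi_i\|,\qquad M=\mathbb E[r^2e^{-kr}],\qquad B=nM/d.$$
Then $\eta=LB/\lambda$. Define
$$p(r)=e^{-r(\delta-r)/\sigma^2}\,\mathbf 1\{r\le\delta/2\},\qquad\mathcal E=\{\max_ir_i\le\delta/2\}.$$
The function $p$ is nonincreasing, and $\log p$ is $k$-Lipschitz on $[0,\delta/2]$.

We use standard Gaussian concentration, in particular $\mathbb P(r>\rho+t)\le e^{-dt^2/(2\rho^2)}$, and three published results.

- **Poincaré inequality** (Bobkov, 2003; see also Bonnefont et al., 2016, Theorem 1.1). If $Q$ is a spherically symmetric log-concave law on $\mathbb R^d$, $d\ge2$, and $\phi$ is $L$-Lipschitz, then $\operatorname{Var}_Q\phi\le13L^2\,\mathbb E_Q\|\xi\|^2/d$.
- **Chevet–Gordon inequality** (Halko et al., 2011, Proposition 10.1). If $G$ is an $n\times d$ standard Gaussian matrix and $U$ is fixed, then $\mathbb E\|UG\|\le\|U\|_F+\sqrt d\,\|U\|$.
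- **Gamma median** (Chen and Rubin, 1986). The median of a gamma law is below its mean. Hence $\mathbb P(r\le\rho)\ge1/2$.

### B.2 Preliminary Bounds

**Lemma B.1 (Weights).**

*(i) If $r_i\le\delta/2$, then $e^{-2r_i^2/\sigma^2}p(r_i)\le\pi_i\le p(r_i)$. If $r_i\le4\rho$, then $\pi_i\asymp p(r_i)\asymp e^{-kr_i}$. Also, $r^2p(r)\le C\delta^{-2}$ for all $r$, and $(1+r^3)p(r)\le Ce^{-2k\rho}$ for $r>4\rho$.*

*(ii) We have $\rho^2e^{-3k\rho/2}\le M\le C\delta^{-2}$, and*
$$\mathbb E[r^2e^{-kr};\,r\le4\rho]\ge M/2,\qquad\mathbb E[(r^2+r^3)p(r)]\le CM.$$

*(iii) If $B\le\lambda$, then $\mathbb P(\mathcal E)\to1$ and $\sum_{i\in I_s}(1+r_i^2)p(r_i)=O_P(\omega_s)$.*

*Proof.* (i) The distance from $z_i$ to the other centre lies in $[\delta-r_i,\delta+r_i]$. This gives the first two claims. The others follow from $p(r)\le e^{-kr/2}$, since $(1+r^3)e^{-kr/2}$ decreases on $[4\rho,\infty)$ for large $k$.

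(ii) We have $\mathbb Er^3\le(\mathbb Er^2\,\mathbb Er^4)^{1/2}=\rho^3\sqrt{1+2/d}$. Jensen's inequality under the law reweighted by $r^2/\rho^2$ gives
$$M\ge\rho^2\exp\big(-k\rho\sqrt{1+2/d}\big)\ge\rho^2e^{-3k\rho/2}.\tag{4}$$
The upper bound follows from $r^2e^{-kr}\le Ck^{-2}$. The region $r>4\rho$ contributes $O(e^{-2k\rho})=o(M)$ both to $M$ and to $\mathbb E[(r^2+r^3)p(r)]$. Together with (i), this proves the last two claims.

(iii) By (ii), $n=dB/M\le de^{C\delta}$. Since $\mathbb P(r>\delta/2)\le e^{-cd\delta^2}$, a union bound gives $\mathbb P(\mathcal E)\to1$.

If $n$ is bounded, then $\max_ir_i=O_P(1)$ and (i) gives the second claim. Suppose that $n\to\infty$. We have $\mathbb P(r\le2\rho)\ge1-e^{-1}>1/2$. With probability tending to one, each group therefore has at least $n/4$ radii at most $2\rho$, and so $\omega_s\ge cne^{-2k\rho}$. The terms with $r_i>4\rho$ then sum to at most $Cne^{-2k\rho}\le C\omega_s$. Each remaining term is at most $C\pi_i$. ∎

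Let $F$ be the distribution function of $r$, and put
$$\psi(x)=F^{-1}(e^{-x}),\qquad\gamma(x)=\frac{e^{-x/d}}{\sqrt{d\min(d,x)}},\qquad\gamma_n=\gamma(\log n).$$
Then $k\gamma_n=\alpha\log\delta/\sigma^2$. The next lemma shows that $\gamma_n$ is the scale on which the smallest radii fluctuate.

**Lemma B.2 (Smallest radii).** *The function $\log F$ is concave. Uniformly in $d\ge2$ and $x\ge\log2$,*
$$\psi(x)\le\rho,\qquad\psi(x)\asymp e^{-x/d},\qquad-\psi'(x)\asymp\gamma(x).$$
*In the plain design, the smallest radius in either group is $\psi(\log n)+O_P(\gamma_n)$.*

*Proof.* By scaling, take $\rho=1$. The density $F'(t)$ is proportional to $t^{d-1}e^{-dt^2/2}$. Stirling's formula gives
$$tF'(t)\asymp\sqrt d\,e^{-dJ(t)},\qquad J(t)=\tfrac12(t^2-1)-\log t.$$
Substituting $te^{-v}$ in the integral for $F(t)$ gives
$$\frac{F(t)}{F'(t)}=t\int_0^\infty e^{-dH(v)}\,dv,\qquad H(v)=v-\tfrac12t^2(1-e^{-2v}).$$
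This ratio increases with $t$, so $\log F$ is concave.

Let $t=\psi(x)$. The median bound gives $t\le1$, and hence
$$\max\{(1-t^2)v,\ c\min(v,v^2)\}\le H(v)\le(1-t^2)v+v^2.$$
With $\tau=1+\sqrt d(1-t)$, the integral is therefore of order $1/(\sqrt d\,\tau)$. It follows that
$$-\psi'(x)=\frac{F(t)}{F'(t)}\asymp\frac t{\sqrt d\,\tau},\qquad x=dJ(t)+\log\tau+O(1).$$
The second relation gives $x/d=-\log t+O(1)$, so $t\asymp e^{-x/d}$.

It remains to compare $\tau^2$ with $\min(d,x)$. Since $J(t)\ge(1-t)^2$ and $x\ge\log2$, we have $x\ge c\tau^2$. Also $4d\ge\tau^2$. Conversely, if $t\ge1/2$, then $J(t)\le C(1-t)^2$ and $x\le C\tau^2$. If $t<1/2$, then $d\le4\tau^2$. Thus $\tau^2\asymp\min(d,x)$, which proves the estimate for $\psi'$.

Let $r_*$ be the smallest radius in a group. Then $F(r_*)$ is the minimum of $n/2$ uniform variables, so $-\log F(r_*)=\log n+O_P(1)$. If $n\to\infty$, the last claim follows from the estimate for $\psi'$. If $n$ is bounded, then $\gamma_n\asymp d^{-1/2}$, and concentration puts both $r_*$ and $\psi(\log n)$ within $O_P(d^{-1/2})$ of $\rho$. ∎

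### B.3 Bounding $W$ and $w$

**Lemma B.3 (Means and scatter).** *If $B\le\lambda$, then in either design*
$$\|m-\delta u\|=O_P(1),\qquad|D-\delta|=O_P(L),\qquad\|W\|=O_P(B+\delta^{-2}).$$

*Proof.* By Lemma B.1(iii), the weighted mean radius of each group is $O_P(1)$. This gives the first claim. It also gives the second, because $|y_i-f(t_s)|\le Lr_i$ on $\mathcal E$.

Write $\xi_i=r_i\vartheta_i$ for the random samples, and let $a_i=r_i^2p(r_i)$. The $\vartheta_i$ are independent uniform unit vectors, independent of the radii. On $\mathcal E$,
$$W\preceq\sum_i\pi_i\xi_i\xi_i^\top\preceq\sum_ia_i\vartheta_i\vartheta_i^\top.$$
Condition on the radii and let $U=\operatorname{diag}(\sqrt{a_i})$. Realise the $\vartheta_i$ as the directions of the rows of a standard Gaussian matrix $G$. Jensen's inequality over the row lengths gives the first step in
$$\mathbb E\Big\|\sum_ia_i\vartheta_i\vartheta_i^\top\Big\|\le\frac1d\,\mathbb E\|UG\|^2\le\frac2d\sum_ia_i+3\max_ia_i.$$
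The second step uses the Chevet–Gordon inequality and $\operatorname{Var}\|UG\|\le\|U\|^2$. By Lemma B.1, the right side has expectation at most $C(B+\delta^{-2})$. ∎

**Lemma B.4 (Local covariance).** *On $\mathcal E$, $\|w\|\le L\operatorname{tr}W$. If $B\le\lambda$, then in either design $\|w\|=O_P(L(B+\delta^{-1}))$.*

*Proof.* The contribution of group $s$ to $w$ is
$$w_s=\frac1{2\omega_s}\sum_{i,j\in I_s}\pi_i\pi_j(z_i-z_j)(y_i-y_j).$$
Its contribution to $\operatorname{tr}W$ is $(2\omega_s)^{-1}\sum_{i,j\in I_s}\pi_i\pi_j\|z_i-z_j\|^2$. The Lipschitz condition gives the first claim.

For the second, let $\phi(\xi)=f(t_s+\xi)-f(t_s)$ for $\|\xi\|\le\delta/2$. Extend $\phi$ to an $L$-Lipschitz function on $\mathbb R^d$ by composing with the projection onto this ball. Let $Q$ be the law of $\xi$ reweighted by $e^{-kr}$. It is spherically symmetric and log-concave. Put $\bar\phi=\mathbb E_Q\phi$. Reweighting by a decreasing function lowers the mean of $r$, so $|\bar\phi|\le L\rho$.

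Split at $r=4\rho$, and use Lemma B.1 and the Poincaré inequality:
$$\mathbb E[p(r)(\phi-\bar\phi)^2]\le C\,\mathbb E[e^{-kr}]\operatorname{Var}_Q\phi+CL^2e^{-2k\rho}\,\mathbb P(r>4\rho)\le CL^2M/d.$$
The last step also uses $\mathbb P(r>4\rho)\le1/d$. Hence the sum
$$V=\sum p(r_i)(\phi(\xi_i)-\bar\phi)^2$$
over the random samples of group $s$ is $O_P(L^2B)$.

Let $\bar\xi=\mu_s-t_s$. On $\mathcal E$,
$$w_s=\sum_{i\in I_s}\pi_i(\xi_i-\bar\xi)(\phi(\xi_i)-\bar\phi).$$
By Cauchy–Schwarz, the random samples contribute a vector of norm at most $\sqrt{\|W\|V}=O_P(L(B+\delta^{-2}))$. This settles the plain design.

In the anchored design, the centre contributes $\bar\phi\,\bar\xi$. It therefore suffices to show that $\|\bar\xi\|=O_P(B+\delta^{-1})$. Condition on radii for which $\mathcal E$ holds. By symmetry, $\mathbb E[\pi_i\xi_i\mid r_i]$ is parallel to $u$. Replacing $\xi_i$ by its reflection $\xi_i-2(u^\top\xi_i)u$ changes $\pi_i$ by at most $2p(r_i)r_i|u^\top\xi_i|/\sigma^2$. Averaging over this reflection gives
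$$\big\|\mathbb E[\pi_i\xi_i\mid r_i]\big\|\le\frac{p(r_i)r_i^3}{d\sigma^2}.$$
These bounds sum to $O_P(B)$ by Lemma B.1(ii). The vectors $\pi_i\xi_i$ are conditionally independent, and their total variance is at most
$$\sum_{i\in I_s}p(r_i)^2r_i^2\le C\delta^{-2}\sum_{i\in I_s}p(r_i)=O_P(\omega_s\delta^{-2}).$$
Thus $\omega_s\|\bar\xi\|=O_P(B+\sqrt{\omega_s}/\delta)$. The claim follows because $\omega_s\ge1$. ∎

### B.4 Balance of the Two Groups

**Lemma B.5 (Balance).** *Suppose that $B\le\lambda$, and that either the design is anchored or $\alpha\to0$. Then $\operatorname{tr}W/h=O_P(\delta)$.*

*Proof.* Work on $\mathcal E$, and put $Z_s=\sum_{i\in I_s}p(r_i)$. Lemma B.1 gives $\omega_s\le Z_s=O_P(\omega_s)$ and $\operatorname{tr}W=O_P(\omega_0+\omega_1)$. Also,
$$\frac{\omega_0+\omega_1}h=2+\frac{\omega_0}{\omega_1}+\frac{\omega_1}{\omega_0}.$$
It therefore suffices to prove $\log(Z_0/Z_1)=o_P(\log\delta)$.

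Let $q=\psi(\log n)$ in the plain design and $q=0$ in the anchored design. Let $r_*$ be the smallest radius in group $s$, counting the centre if it is present, and let $\Gamma=e^{k|r_*-q|}$. In the anchored design $\Gamma=1$. In the plain design, Lemma B.2 gives $\log\Gamma=O_P(\alpha\log\delta)$. In both cases,
$$\log\Gamma=o_P(\log\delta),\qquad\Gamma^{-1}\le p(r_*)/p(q)\le\Gamma.$$

Let $X_s=\sum\min\{p(r_i),p(q)\}$, summed over the random samples of group $s$. Its mean $x_0$ does not depend on $s$, and its variance is at most $p(q)x_0$. By Markov's inequality,
$$Z_s\le\Gamma\,(X_s+p(q))=\Gamma\,O_P(x_0+p(q)).$$

For the reverse bound, put $Y=(x_0-X_s)/\sqrt{p(q)x_0}$, so that $\mathbb EY^2\le1$. The arithmetic–geometric mean inequality gives $x_0-X_s\le x_0/2+Y^2p(q)/2$. Since $X_s\le Z_s$ and $p(q)\le\Gamma Z_s$,
$$x_0+p(q)\le2X_s+(1+Y^2)p(q)\le(3+Y^2)\,\Gamma Z_s.$$
Thus $\log Z_s=\log(x_0+p(q))+o_P(\log\delta)$ for both groups. ∎

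### B.5 Lower Bounds on $\epsilon$

In this subsection the score is (2). Then $b=Ag$, so
$$\hat\beta=S(A)g,\qquad S(A)=I-\lambda(A+\lambda I)^{-1}.$$
For positive semidefinite matrices, $A\succeq A'$ implies $S(A)\succeq S(A')$. The resolvent identity gives
$$\|S(A)-S(A')\|\le\|A-A'\|/\lambda.\tag{5}$$
We also use
$$x^\top Ax=\min_{t\in\mathbb R}\sum_i\pi_i(x^\top z_i-t)^2.\tag{6}$$
Applied within each group, this identity shows that deleting samples can only decrease $W$ in the semidefinite order.

**Lemma B.6 (Too many samples).** *In either design, if $\eta\ge L/\delta$, then $\mathbb P(\epsilon\ge c\min(1,\eta))\ge1/4$.*

*Proof.* Put $\kappa=\min(1,B/\lambda)$, so that $\kappa\ge1/\delta$, and write $S=S(A)$.

*Step 1: a lower bound on $S_{\ell\ell}$.* Let $n'\le n$ be the largest even integer with $B':=n'M/d\le\lambda$. Since $M\le C\delta^{-2}$, we have $n'\ge4$ and $B'\ge\kappa\lambda/2$. Keep only the first $n'/2$ random samples of each group, and mark the resulting quantities by primes. Then $A\succeq W\succeq W'$, and Lemma B.3 gives $\|W'\|=O_P(\lambda)$. Moreover,
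$$W'_{\ell\ell}=\sum_{i\in I_0'\cup I_1'}\pi_i\xi_{i\ell}^2-\sum_s\frac1{\omega_s'}\Big(\sum_{i\in I_s'}\pi_i\xi_{i\ell}\Big)^2.$$

The first sum is at least $c\sum e^{-kr_i}\xi_{i\ell}^2\mathbf 1\{r_i\le4\rho\}$. These terms are independent and lie in $[0,C\delta^{-2}]$. Their total mean lies in $[B'/2,B']$ by Lemma B.1(ii). As $B'\delta^2\to\infty$, Chebyshev's inequality shows that the first sum is at least $cB'$ with probability tending to one.

Since $u_\ell=0$, the weights do not depend on the signs of the $\xi_{i\ell}$. Averaged over these signs, the subtracted term is at most $2\max_i\pi_i\xi_{i\ell}^2$. This is at most $C\delta^{-2}$ on $\mathcal E'$. Hence $W'_{\ell\ell}\ge c\kappa\lambda$ with probability tending to one. With probability at least $3/4$, we obtain
$$S_{\ell\ell}\ge S(W')_{\ell\ell}\ge\frac{W'_{\ell\ell}}{\lambda+\|W'\|}\ge c\kappa.$$

*Step 2: an upper bound on $\|Se_\ell\|$.* If $B>\lambda$, then $\|Se_\ell\|\le1=\kappa$. Otherwise, apply (5) with $A'=hmm^\top$ and use Lemma B.3:
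$$\|Se_\ell\|\le\frac{\|W\|}\lambda+\frac{|m_\ell|}{\|m\|}=O_P(\kappa+\delta^{-1})=O_P(\kappa).$$

*Step 3: symmetry.* For suitable constants, the event $\{S_{\ell\ell}\ge c\kappa,\ \|Se_\ell\|\le C\kappa\}$ has probability at least $1/2$. Negating coordinate $\ell$ of every perturbation preserves this event and the law of the sample. It reverses the sign of $e_\ell^\top Su$. With probability at least $1/4$, the event therefore holds together with $e_\ell^\top Su\ge0$.

In that case $\hat\beta_\ell\ge c(L-1)\kappa$ and $\|\hat\beta\|\le1+CL\kappa$. Since $L\ge2$, we get $\epsilon\ge c\min(1,L\kappa)=c\min(1,\eta)$. ∎

For the other lower bound, we compare BREAD with the fit to two samples $i,j$. Put
$$v=z_i-z_j,\qquad h'=\frac{\pi_i\pi_j}{\pi_i+\pi_j},\qquad\beta'=S(h'vv^\top)g=\frac{h'\,v^\top g}{\lambda+h'\|v\|^2}\,v.$$
On $\mathcal E$ the sample has diameter at most $2\delta$, so (6) gives
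$$0\preceq A-h'vv^\top\preceq4\delta^2\Big(\sum_{l\ne i,j}\pi_l\Big)I.$$
By (5) and $h'\le1$,
$$\frac{\|\hat\beta-\beta'\|}{\|\beta'\|}\le\frac{4\delta^2\sum_{l\ne i,j}\pi_l}{h'}\cdot\frac{(1+\|v\|^2/\lambda)\,\|g\|}{|v^\top g|\,\|v\|}.\tag{7}$$

**Lemma B.7 (Too few samples).** *In the plain design, suppose that $B\le\lambda$ and that $\alpha$ and $|\mathcal R|/d$ are bounded away from zero. Then $\mathbb P(\epsilon\ge c)\ge c$ along a subsequence.*

*Proof.* We have $\gamma_n\ge c\log\delta/\delta$ and $\gamma_n\le n^{-1/d}/\sqrt d$. Hence $\sqrt d\le\delta$ and $n^{-1/d}\ge1/\delta$. Put $q^-=\psi(\log(2n))$ and $q=\psi(\log n)$. By Lemma B.2,
$$c/\delta\le q^-<q\le\rho.$$

*Step 1: two isolated radii.* For a constant $T>0$, let $q^+=\psi(\log n-T)$ if $n\to\infty$, and let $q^+=\rho+T/\sqrt d$ if $n$ is bounded. In both cases $q^+-q\ge cT\gamma_n$, with $c$ independent of $T$. In the first case this follows from Lemma B.2, because $\gamma$ is decreasing. Fix $T$ so large that
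$$k(q^+-q)\ge14\log\delta.$$

Let $\mathcal H$ be the event that two samples of group $0$ have radii in $[q^-,q]$ and all other radii exceed $q^+$. Then
$$\mathbb P(\mathcal H)=\binom{n/2}2\frac1{4n^2}\big(1-F(q^+)\big)^{n-2}\ge c.$$
Indeed, $F(q^+)=e^T/n$ in the first case. In the second, $1-F(q^+)$ is positive for each $d$ and has a positive limit as $d\to\infty$, by the central limit theorem.

*Step 2: the remaining weight.* The slope of $\log F$ at $q$ is $1/|\psi'(\log n)|\le C/\gamma_n\le k/2$. By concavity,
$$nF(t)\le e^{k(t-q)/2}\qquad(t\ge q).$$
Taking $t=\rho$ gives $ne^{-2k\rho}\le2e^{-kq}e^{-k\rho}$. The same inequality gives
$$n\,\mathbb E[e^{-kr};\,r>q^+]\le\int_{q^+}^\infty ke^{-kt}\,nF(t)\,dt\le2e^{-kq}e^{-k(q^+-q)/2}\le2\delta^{-7}e^{-kq}.$$
Since $p(r)\le Ce^{-kr}+Ce^{-2k\rho}$, we obtain $n\,\mathbb E[p(r);\,r>q^+]\le C\delta^{-7}e^{-kq}$. By Markov's inequality, with probability tending to one,
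$$\sum_lp(r_l)\mathbf 1\{r_l>q^+\}\le\delta^{-6}e^{-kq}.$$

This event, $\mathcal H$ and $\mathcal E$ depend only on the radii, and their intersection has probability at least $c$. Condition on radii in the intersection, and let $i,j$ be the two isolated samples. Then $h'\ge ce^{-kq}$, so the first factor in (7) is at most $C\delta^{-4}$.

*Step 3: the direction.* The event $\xi_i^\top\xi_j\le0$ has conditional probability $1/2$ and is invariant under rotations. On it, $c/\delta\le\|v\|\le2\rho$ and $v/\|v\|$ is uniform on the sphere.

The squared length of the projection of a uniform unit vector onto a subspace of dimension $d'$ is at least $cd'/d$ with probability at least $3/4$. This holds for a universal $c$, as one sees by normalising a Gaussian vector. Apply it to the span of $g$ and to the coordinates in $\mathcal R$. Given the radii, with probability at least $1/4$ we have the bounds on $\|v\|$ together with
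$$|v^\top g|\ge c\|v\|\|g\|/\sqrt d,\qquad\|v_{\mathcal R}\|\ge c\|v\|.$$
The second factor in (7) is then at most $C\delta^3$, so the relative error is $O(\delta^{-1})$. Since $\beta'$ is parallel to $v$, we conclude that $\epsilon\ge c$. ∎

### B.6 Proof of Theorem 3.5

Assume (a). Then $B\le\lambda$ for large $\delta$. By Lemma B.3 and $L=o(\delta)$, both $D/\delta$ and $\|m\|/\delta$ tend to one in probability. Apply Theorem 3.1, using the second bound of Lemma B.4 for the term with $1/\lambda$ and the first bound for the term with $1/h$. This gives
$$\Theta=O_P\Big(\frac1\delta+\frac{B+\delta^{-2}}\lambda+\frac{L(B+\delta^{-1})}\lambda+\frac{L\operatorname{tr}W}{h\delta^2}\Big).$$
By Lemma B.5 and $\lambda\ge\lambda_0$, this is $O_P(L/\delta+\eta)$. We have proved (3) and (b), without any condition on $\mathcal R$.

The inequality $\epsilon\le\Theta/(1-\Theta)$ shows that (b) implies (c). Statement (d) is a special case of (c).

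Suppose that (a) fails. If $\eta\not\to0$, then along a subsequence $\eta$ is bounded away from zero and exceeds $L/\delta$. Lemma B.6 contradicts (d). Otherwise $\eta\to0$, the design is plain, and $\alpha$ is bounded away from zero along a subsequence. Lemma B.7 then contradicts (d). Hence (d) implies (a).

The final assertion of the theorem is Lemma B.6. ∎

## C Proofs for the Case Studies

**Proof of Corollary 4.1.** For fixed $d$, we have $\gamma_n\asymp n^{-1/d}$ and
$$M\asymp\int_0^\infty t^{d+1}e^{-kt-dt^2/(2\rho^2)}\,dt\asymp\delta^{-d-2}.$$
This gives the first row.

For fixed $n$, we have $\gamma_n\asymp d^{-1/2}$ and $\eta=O(\delta^{-2})$. This gives the second row.

If $\delta=O(\sqrt d)$, then $\alpha=O(1/\log\delta)$, and (4) gives $M\ge ce^{-k\rho}$. Since $\operatorname{Var}r\le\rho^2/d$, we have $\mathbb Er\ge\rho(1-1/d)$. Cauchy–Schwarz and Gaussian concentration then give
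$$M\le C\big(\mathbb Ee^{-2kr}\big)^{1/2}\le C\exp\big(-k\,\mathbb Er+k^2\rho^2/d\big)\le Ce^{-k\rho}.$$
Thus $\eta\asymp ne^{-k\rho}/d$, which gives the third row. ∎

**Proof of Proposition 4.2.** Use the same perturbations for every $\delta$. Almost surely their radii are distinct. Let $i,j$ have the two smallest radii. Since $\log\pi_l=-kr_l+O(1)$, the ratio $\sum_{l\ne i,j}\pi_l/h'$ decays exponentially in $\delta$. Almost surely the second factor in (7) is bounded for large $\delta$. Hence $\hat\beta$ is asymptotically parallel to $v=z_i-z_j$.

If $i$ and $j$ lie in different groups, then $v=\pm\delta u+O(1)$ and $\epsilon\to0$. If they lie in the same group, then $v=\xi_i-\xi_j$ and $\epsilon\to\|v_{\mathcal R}\|/\|v_{\mathcal K}\|$, which is almost surely positive and finite. By exchangeability, the second case has probability $(n/2-1)/(n-1)$. ∎

**Proof of Corollary 4.3.** Since $\|\Sigma_0\|$ is bounded,
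$$\delta^2=\|\theta+\zeta\|^2=(\|\theta\|^2+d)(1+o_P(1)).$$
Restrict to the event that $\delta^2$ is within a factor of two of $\|\theta\|^2+d$ and that Assumption 3.4 holds. Its probability tends to one. On this event, in the plain design, $\alpha\le\delta/(\sqrt d\log\delta)\to0$. In both designs,
$$M\le C\delta^{-2}\,\mathbb Ee^{-kr/2}\le C\delta^{-2}\big(e^{-k\rho/4}+\mathbb P(r<\rho/2)\big)\le C\delta^{-2}e^{-c\sqrt d},$$
so $\delta\eta\to0$.

By (3), $\delta\Theta$ is bounded in probability along every deterministic sequence of values of $\zeta$ in these events. It is therefore bounded in probability uniformly over those values, and hence unconditionally. This means that
$$\big\|\delta\hat\beta/\|\hat\beta\|-\theta-\zeta\big\|=O_P(1).$$

A union bound gives $\max_{\ell\in J}|\zeta_\ell|\le\sqrt{2\log|J|}+O_P(1)$ for every nonempty deterministic set $J$. On the support of $\theta$, the entries of $\delta\hat\beta/\|\hat\beta\|$ thus have magnitude at least $a-\sqrt{2\log K}-O_P(1)$. Off the support, they have magnitude at most $\sqrt{2\log(d-K)}+O_P(1)$. Since $a-a^*\to\infty$, the first claim follows.

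For the converse, the posterior probability of a set $J$ of size $K$ is proportional to $\exp\big(a\sum_{\ell\in J}(t_1-t_0)_\ell\big)$. The optimal procedure therefore selects the $K$ largest coordinates of $t_1-t_0$. It succeeds only if
$$a\ge\max_{\theta_\ell=0}\zeta_\ell+\max_{\theta_\ell\ne0}(-\zeta_\ell).$$
The maximum of $j$ independent standard normal variables is $\sqrt{2\log j}+O_P(1)$, uniformly in $j$. The right side is thus $a^*+O_P(1)$, and the success probability tends to zero. ∎
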